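\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\RR}{\mathcal R}
\newcommand{\OO}{\mathcal O}
\newcommand{\fro}{\mathrm F}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Orth}{Orth}
\DeclareMathOperator{\vecop}{vec}

\title{KronLoop: Closed-Loop Removal of Kronecker Ill-Conditioning\\ at a $\log\log\kappa$ Cost under Strong Rank-One Convexity}
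\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed-loop matrix optimizers such as OptMuon learn a scalar magnitude from gradients, so that the smoothness constant need not be known. For an $m\times n$ layer with $m\ge n$, however, the natural smoothness constant is a pair of matrices $(K,H)$, and the condition number $\kappa$ of their Kronecker product can be enormous. We study the cost of not knowing this pair. We assume that, in the norm defined by $(K,H)$, the loss is $\chi$-smooth and $1$-strongly convex along rank-one directions. Its Hessian may vary and need not be a Kronecker product. Our method, KronLoop, applies random probes and feeds back the positive polar factor of the response. For fixed $\chi$ and fixed confidence, it recovers the unknown norm up to constants from $\OO((m/n+\log n)\log\log\kappa)$ gradients. If only the smaller factor is unknown, $\OO(\log\log\kappa)$ gradients suffice in every dimension. A strongly convex problem without noise is then solved with $\OO(\log(1/\eps))$ further gradients. For one unknown factor the doubly logarithmic cost is optimal: on $n\times n$ quadratics with $\chi=2$ and $\ln^2(7n)\le\ln\kappa\le2^n$, every randomized first-order method needs $\Omega(\log\log\kappa)$ gradients to halve the optimality gap. For stochastic nonconvex problems with individually smooth losses and bounded variance, the rank-one condition is needed only at the initial point, if Hessian-vector products are available there. After calibration we obtain the noise-adaptive rate $\tilde\OO(T^{-1/2}+\sigma^{1/2}T^{-1/4})$ in the unknown dual norm, with constants independent of $\kappa$ and of the dimension.
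\end{abstract}

\section{Introduction}

Consider the stochastic problem
\begin{equation}\label{eq:main}
\min_{X\in\R^{m\times n}} f(X):=\E_\xi[f(X;\xi)],\qquad n\le m,
\end{equation}
whose variable is the weight matrix of a layer. A basic example is
\begin{equation}\label{eq:example}
f(X)=\frac1N\sum_{i=1}^N\varphi_i(BXa_i),\qquad I\preceq\nabla^2\varphi_i\preceq\chi I,
\end{equation}
where the $a_i$ are the inputs of the layer and $B$ is a fixed map applied after it. Put $K=B^\top B$ and $H=\frac1N\sum_ia_ia_i^\top$. The curvature of $f$ along $D$ lies between $\|K^{1/2}DH^{1/2}\|_\fro^2$ and $\chi$ times this quantity. The difficulty therefore has two sources. The number $\chi$ belongs to the loss. The number $\kappa:=\cond(K)\cond(H)$ belongs to the coordinates, and it would disappear if $K$ and $H$ were known.

Muon \cite{jordan} writes its momentum in polar form, $M=\Orth(M)\,|M|$, and moves along the first factor. Yuan's OptMuon \cite{yuan} reduces the second factor to the scalar $\|M\|_\fro$ and calibrates the step length from the observed trajectory. This closed loop needs neither the smoothness constant nor the noise level. Under bounded stochastic gradients it attains the rate $\tilde\OO(T^{-1/2}+\sigma^{1/2}T^{-1/4})$, or $\tilde\OO(T^{-1/2}+\sigma^{1/3}T^{-1/3})$ with variance reduction. These guarantees are stated in the Frobenius geometry, so they do not remove $\kappa$.

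This suggests a stronger form of the Lipschitz-free property. Can the loop be closed on $K$ and $H$ themselves, and how many gradients does that take? For least squares with $K=I$, two gradients reveal $H$ by linear algebra. This breaks down once $\chi>1$. A perturbation along a stiff direction then changes the gradient along the soft directions by much more than their own curvature does, and it hides the quantities to be measured.

We show that the cost of not knowing $(K,H)$ is doubly logarithmic in $\kappa$. For noiseless strongly convex problems such as \eqref{eq:example}, with $\chi$ and the confidence level fixed, relative accuracy $\eps$ is reached with
\begin{align*}
&\OO\big(\log\log\kappa+\log(1/\eps)\big)&&\text{gradients if $K=I$ and $H$ is unknown},\\
&\OO\big((m/n+\log n)\log\log\kappa+\log(1/\eps)\big)&&\text{gradients if both are unknown}.
\end{align*}

\paragraph{Contributions.}
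\begin{itemize}[leftmargin=1.5em,itemsep=0.3ex]
\item \textbf{Closed-Loop Matrix Calibration.} Under $\chi$-smoothness and strong convexity along rank-one directions, KronLoop recovers the unknown norm within factors polynomial in $\chi$ (Theorem~\ref{thm:cal}). The bound is global, and the loss need not be quadratic.

\item \textbf{A Matching Lower Bound.} For one unknown factor, square matrices, $\chi=2$ and $\ln^2(7n)\le\ln\kappa\le2^n$, the randomized gradient complexity of halving the gap is $\Theta(\log\log\kappa)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).

\item \textbf{Noise-Adaptive Rates without $\kappa$.} Assume also individual smoothness and bounded variance. After calibration, an AdaGrad-Norm step gives the rate $\tilde\OO(T^{-1/2}+\sigma^{1/2}T^{-1/4})$ in the unknown dual norm, with no bounded-gradient assumption (Theorem~\ref{thm:nonconvex}). If Hessian-vector products are available at the initial point, the rank-one condition is needed only there.

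\item \textbf{Separation from Passive Methods.} Methods that never excite new rows need $\Omega(\min\{m-n,\sqrt\kappa\})$ gradients even when $\chi=1$ (Proposition~\ref{prop:passive}). This covers Shampoo. With a natural convention for rank-deficient matrices, it also covers Muon and OptMuon under every scalar rule.
\end{itemize}

\paragraph{Organization.} Earlier work is reviewed in Section~\ref{sec:related}, and the model is set up in Section~\ref{sec:prel}. Section~\ref{sec:alg} describes the method. Section~\ref{sec:rate} states the upper and lower bounds, and Section~\ref{sec:conc} lists what remains open. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Closed-Loop Scalar Rules.} AdaGrad-Norm adapts to smoothness and noise \cite{ward,faw}, and OptMuon extends this to orthogonalized momentum \cite{yuan}. Other recent work treats several geometries in one analysis \cite{gratton}, or adapts to the smoothness class of the oracle \cite{jiang}. Our optimization phase uses the standard AdaGrad-Norm argument. The new results are the calibration that precedes it and the lower bound for that calibration.

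\paragraph{Orthogonalization and Conditioning.} Davis and Drusvyatskiy \cite{davis} compare one spectral step with one gradient step on losses composed with a data matrix. Ma et al.\ \cite{ma} prove condition-number-free rates for momentum-free Muon on matrix factorization and on a linear-transformer objective, where the dynamics decouple into scalar sequences. Gonon et al.\ \cite{gonon} find that on general quadratics the comparison with gradient descent depends on the shape of the spectrum. We assume no such decoupling.

\paragraph{Kronecker Preconditioners.} K-FAC \cite{kfac} and Newton--Muon \cite{du} read curvature factors from activations, which a gradient oracle does not supply. Shampoo \cite{shampoo} builds factors from the gradients along its own trajectory. The closest algorithm to ours is Li's PSGD \cite{li}, which fits Kronecker preconditioners to random perturbations and the resulting gradient differences. The idea of probing in this way is Li's. We know of no earlier bound that is doubly logarithmic in $\kappa$ for nonquadratic losses. Franks et al.\ \cite{franks} give condition-number-free sample bounds for Gaussian data whose covariance is exactly a Kronecker product. Our responses are in general neither Gaussian nor Kronecker.

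\paragraph{Equilibration and Learned Preconditioners.} Our coarse step is a noncommutative, matrix-free relative of Ruiz's square-root scaling \cite{ruiz}. Matrix-free diagonal equilibration appears in \cite{bradley,dauphin}. Our fine step combines a partial-trace version of the diagonal estimator of \cite{bekas} with recursive preconditioning as in \cite{kamath}. Near-optimal diagonal preconditioners for a fixed matrix are computed in \cite{jambulapati}. For nonquadratic convex functions, multidimensional backtracking \cite{kunstner} competes with the best diagonal scaling up to a dimension factor, and online scaling \cite{gao} competes with the best scaling asymptotically.

\paragraph{Lower Bounds.} Proposition~\ref{prop:passive} is the classical chain argument \cite{nesterov,carmon}. Lower bounds for arbitrary randomized methods on unstructured quadratics are proved in \cite{braverman}. Theorem~\ref{thm:lower} uses a different construction, with an induction modeled on round elimination \cite{miltersen}.

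\paragraph{Comparison with Representative Methods.} Table~\ref{tab:intro} collects the zero-noise bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Gradients needed to halve the gap of a noiseless strongly convex problem with $\chi=2$, with constant success probability. The last row assumes $m=n$ and $\ln^2(7n)\le\ln\kappa\le2^n$.}
\label{tab:intro}
\begin{tabular}{|l|l|l|}
\hline
Method & Unknown factors & Gradient evaluations\\
\hline\hline
Accelerated gradient \cite{nesterov} & $K,H$ & $\OO(\sqrt\kappa)$\\
Passive methods (Proposition~\ref{prop:passive}) & $K$ & $\Omega(\min\{m-n,\sqrt\kappa\})$\\
\hline
\textbf{KronLoop} & $K,H$ & $\OO((m/n+\log n)\log\log\kappa)$\\
\textbf{KronLoop} & $K$ & $\OO((m/n)\log\log\kappa)$\\
\textbf{KronLoop} & $H$ & $\OO(\log\log\kappa)$\\
\hline
Every randomized method (Theorem~\ref{thm:lower}) & $H$ & $\Omega(\log\log\kappa)$\\
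\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.} We write $|v|$ for the Euclidean norm of a vector, and $\|\cdot\|_\fro$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The positive polar factor of a matrix $Y$ is $|Y|:=(Y^\top Y)^{1/2}$. For positive definite $K$ and $H$, define the dual pair of norms
\[
\|D\|_{K,H}:=\|K^{1/2}DH^{1/2}\|_\fro,\qquad \|G\|^*_{K,H}:=\|K^{-1/2}GH^{-1/2}\|_\fro .
\]
A Gaussian matrix has independent standard normal entries. The letters $c,C,C_0,C_1$ denote positive universal constants. Inside $\OO(\cdot)$, $\log\log\kappa$ means $1+\ln\ln(e\kappa)$.

\subsection{Regular Response Maps}

A map $\RR:\R^{p\times q}\to\R^{p\times q}$ is \emph{$(K,H,\chi)$-regular} if the following hold for all $Z,Z'$.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em,itemsep=0.2ex]
\item \textbf{Oddness:} $\RR(-Z)=-\RR(Z)$.
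\item \textbf{Lipschitz continuity:} $\|\RR(Z)-\RR(Z')\|^*_{K,H}\le\chi\|Z-Z'\|_{K,H}$.
\item \textbf{Rank-one monotonicity:} $\la\RR(Z+D)-\RR(Z),D\ra\ge\|D\|_{K,H}^2$ whenever $D$ has rank one.
\end{enumerate}
These conditions force $\chi\ge1$. For $Q$ and $P$ of full column rank, put
\[
\RR[Q,P](Z):=Q^\top\RR(QZP^\top)P,\qquad \RR^\top(Z):=\RR(Z^\top)^\top .
\]

\subsection{Standing Assumptions}

Fix an initial point $X_1$. The positive definite matrices $K$ and $H$ below are unknown to the algorithm, and $\kappa:=\cond(K)\cond(H)$.

\begin{assumption}[Finite gap and bounded variance]\label{ass:noise}
The gap $\Delta:=f(X_1)-\inf f$ is finite. Stochastic gradients are unbiased, and $\E_\xi(\|\nabla f(X;\xi)-\nabla f(X)\|^*_{K,H})^2\le\sigma^2$ for all $X$.
\end{assumption}

\begin{assumption}[Individual smoothness]\label{ass:smooth}
For all $X,X',\xi$,
\[
\|\nabla f(X;\xi)-\nabla f(X';\xi)\|^*_{K,H}\le\chi\|X-X'\|_{K,H}.
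\]
\end{assumption}

\begin{assumption}[Strong rank-one convexity]\label{ass:curv}
One of the following conditions is satisfied.
\begin{enumerate}[leftmargin=2.5em,itemsep=0.2ex]
\item[\textbf{(G)}] For all $X$, all $\xi$ and all rank-one $D$, $\la\nabla f(X+D;\xi)-\nabla f(X;\xi),D\ra\ge\|D\|_{K,H}^2$.
\item[\textbf{(H)}] Each $f(\cdot;\xi)$ is twice differentiable at $X_1$, and $\E_\xi\la D,\nabla^2f(X_1;\xi)[D]\ra\ge\|D\|_{K,H}^2$ for all rank-one $D$.
\end{enumerate}
\end{assumption}

\begin{remark}
The constant $1$ in Assumption~\ref{ass:curv} only fixes the scale of $(K,H)$. A sample $\xi$ may be a whole mini-batch. Example \eqref{eq:example} with exact gradients and $K,H\succ0$ satisfies (G). Condition (H) concerns the mean Hessian at one point, and it allows $f$ to be nonconvex both there and elsewhere.
\end{remark}

\section{The KronLoop Algorithms}\label{sec:alg}

KronLoop takes a number of rounds $J$, an oversampling factor $\Gamma\geq 2$ and a confidence parameter $\delta\in(0,1)$. We put $\ell:=\ln(2n\Gamma/\delta)$. The analysis only asks that $J$ and $\Gamma$ be large enough. The method does not use $K$, $H$, their scale, or $\sigma$.

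There is one way of measuring the response for each case of Assumption~\ref{ass:curv}.
\begin{itemize}[leftmargin=1.5em,itemsep=0.2ex]
\item \textbf{Option G (gradient differences).} Draw one sample $\xi_0$, fix any $r>0$, and set
\[
\RR(Z)=\tfrac1{2r}\big(\nabla f(X_1+rZ;\xi_0)-\nabla f(X_1-rZ;\xi_0)\big).
\]
\item \textbf{Option H (Hessian-vector products).} Draw $b=\lceil\sqrt\Gamma\ln(mn/\delta)\rceil$ samples once, and set
\[
\RR(Z)=\tfrac2b\textstyle\sum_{i=1}^b\nabla^2f(X_1;\xi^i)[Z].
\]
\end{itemize}
A \emph{probe} is one evaluation of $\RR$. It costs two stochastic gradients in Option G, and $b$ stochastic Hessian-vector products in Option H.

\begin{lemma}\label{lem:regular}
(Proof in Appendix~\ref{app:alg})
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2.2em,itemsep=0.2ex]
\item Under Assumptions~\ref{ass:smooth} and \ref{ass:curv}(G), Option G is $(K,H,\chi)$-regular. Under Assumptions~\ref{ass:smooth} and \ref{ass:curv}(H) with $\Gamma\ge2^{14}\chi^4$, Option H is $(K,H,2\chi)$-regular with probability at least $1-\delta$.
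\item If $\RR$ is $(K,H,\chi)$-regular, then $\RR^\top$ is $(H,K,\chi)$-regular and $\RR[Q,P]$ is $(Q^\top KQ,P^\top HP,\chi)$-regular.
\item Suppose in addition that $I\preceq K\preceq\omega I$. The map that applies $\RR$ to each of $N$ vertically stacked blocks is both $(I_N\otimes K,H,\chi)$-regular and $(I,H,\omega\chi)$-regular.
\end{enumerate}
\end{lemma}

\paragraph{Step S1: Coarse Feedback.} Steps S1 and S2 form a subroutine, \textsc{Balance}, which calibrates the right factor when the left one is already well conditioned. It keeps a matrix $P$, and it measures the response $Y$ to Gaussian probes in the coordinates defined by $P$. Step S1 replaces $P$ by a multiple of $P|Y|^{-1/2}$.

To see why this helps, scale the largest curvature to $1$. Up to factors depending on $\chi$, a direction of curvature $h$ responds with size at least $h$ by (R3), and at most $\sqrt h$ by (R2). Its curvature after the update is therefore between $\sqrt h$ and $1$. So each round should take roughly a square root of the condition number.

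\paragraph{Step S2: Fine Feedback.} The accuracy at which S1 stalls depends on the conditioning of the left factor. Alternating S1 between the two sides could therefore compound the error. Step S2 correlates the response with the probes instead. The mean of this correlation is within a factor $\chi$ of a multiple of $H$, whatever the left factor is.

\paragraph{Step S3: Doubling.} At the start neither side is well conditioned, but a single row trivially is. One row is used to calibrate two columns. These calibrate two rows, which calibrate four columns, and so on. We write $E_{d,r}$ for the first $r$ columns of $I_d$.

\paragraph{Step S4: Calibrated Update.} Any first-order method can now be applied to
\[
\tilde f(U):=f(X_1+QUP^\top).
\]
Our default is AdaGrad-Norm.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: KronLoop}

\smallskip
\textbf{Subroutine} \textsc{Balance}$(\RR)$, for a map $\RR$ on $\R^{p\times q}$. Start from $P=I_q$.

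A \emph{round with $N$ probes} draws fresh Gaussian matrices $Z_1,\dots,Z_N\in\R^{p\times q}$ and computes $Y_i=\RR(Z_iP^\top)P$. It stacks them into $Z,Y\in\R^{s\times q}$, where $s=Np$, and forms the matrix $S$ given below. If $S\succ0$, it sets $P\leftarrow PS^{-1/2}$.

\textbf{S1)} Run $J$ rounds with $N=\lceil32(q+\ell)/p\rceil$ and $S=|Y|/\sqrt s$.

\textbf{S2)} Set $P\leftarrow P/\sqrt\Gamma$. Run $\lceil3\ln\Gamma\rceil$ rounds with $N=\lceil\Gamma(q+\ell)/p\rceil$ and
\[
S=\tfrac1{2s}(Z^\top Y+Y^\top Z)+\tfrac18I .
\]
Return $P$.

\smallskip
\textbf{Main routine.} Form $\RR$ by Option G or H. Set $Q=E_{m,1}$ and $j_*=\max\{1,\lceil\log_2n\rceil\}$.

\textbf{S3)} For $j=1,\dots,j_*$, let $r_j=\min\{2^j,n\}$. Let $r'_j=r_j$ if $j<j_*$, and $r'_j=m$ if $j=j_*$. Set
\[
P\leftarrow E_{n,r_j}\,\textsc{Balance}\big(\RR[Q,E_{n,r_j}]\big),\quad\text{then}\quad
Q\leftarrow E_{m,r'_j}\,\textsc{Balance}\big(\RR[E_{m,r'_j},P]^\top\big).
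\]
\textbf{S4)} For $t=1,\dots,T$, draw a fresh sample $\xi_t$, put $G_t=\nabla f(X_t;\xi_t)$, and set
\[
X_{t+1}=X_t-\Big(1+\textstyle\sum_{i\le t}\|Q^\top G_iP\|_\fro^2\Big)^{-1/2}QQ^\top G_tPP^\top .
\]
\end{minipage}}
\end{center}

\section{Convergence Guarantees}\label{sec:rate}

\subsection{Analysis of the Calibration}\label{sec:cal}

The first lemma makes the square-root heuristic precise, with exponent $5/8$ in place of $1/2$. The number of rows it needs does not depend on the conditioning.

\begin{lemma}[Coarse round]\label{lem:coarse}
(Proof in Appendix~\ref{app:coarse}) Let $\RR$ be $(I,H,\Lambda)$-regular on $\R^{s\times q}$ with $s\ge32q$, and let $k=\cond(H)$. Let $Z$ be Gaussian and $S=|\RR(Z)|/\sqrt s$. For each $\theta\ge1$, with probability at least $1-2e^{-s}/\theta$, we have $S\succ0$ and
\[
\frac{1}{8\theta\Lambda\sqrt k}\,I\preceq S^{-1/2}HS^{-1/2}\preceq C_1(\theta\Lambda k)^{1/8}I .
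\]
\end{lemma}

\begin{lemma}[Fine round]\label{lem:fine}
(Proof in Appendix~\ref{app:fine}) Let $\RR$ be both $(K,H,\chi)$-regular and $(I,H,\Lambda)$-regular on $\R^{s\times q}$, and put $\bar k=\tr(K)/s$. Let $Z$ be Gaussian, $Y=\RR(Z)$ and $\hat H=(Z^\top Y+Y^\top Z)/(2s)$. Then
\[
\bar kH\preceq\E\hat H\preceq\chi\bar kH .
\]
If $s\ge2^{17}\Lambda^2(q+\ell)$, then $\|\hat H-\E\hat H\|_2\le\|H\|_2/8$ with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{lemma}[One call]\label{lem:balance}
(Proof in Appendix~\ref{app:balance}) There is a universal $C_0\ge2^{17}$ with the following property. Let $\RR$ be $(K,H,\chi)$-regular on $\R^{p\times q}$, with $\cond(K)\le\omega$ and $\cond(H)\le\kappa$. Let $J\ge1+3\ln\ln(e\kappa)$ and $\Gamma\ge C_0(\omega\chi)^2$. With probability at least $1-\Gamma e^{-\ell}$, the output $P$ of \textsc{Balance}$(\RR)$ satisfies
\[
\frac1{2\chi}I\preceq\frac{\tr K}{p}\,P^\top HP\preceq I .
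\]
\end{lemma}

The conclusion does not involve $\omega$, so errors do not accumulate during the doubling.

\begin{theorem}[Calibration]\label{thm:cal}
(Proof in Appendix~\ref{app:cal}) Let $\RR$ be $(K,H,\chi)$-regular on $\R^{m\times n}$, and let $J\ge1+3\ln\ln(e\kappa)$.
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2.2em,itemsep=0.2ex]
\item Let $\Gamma\ge4C_0\chi^4$. Step S3 uses $\OO\big((m/n+\ell)(J+\Gamma\ln\Gamma)\big)$ probes. With probability at least $1-\delta$, its output satisfies
\begin{equation}\label{eq:cal}
\frac1{4\chi^2}\|U\|_\fro^2\le\|QUP^\top\|_{K,H}^2\le2\chi\|U\|_\fro^2\qquad\text{for all }U\in\R^{m\times n}.
\end{equation}
\item Suppose one factor is known to be the identity. Let $p$ be its size and $q$ the size of the other factor, and let $\Gamma\ge C_0\chi^2$. One call of \textsc{Balance}, on $\RR$ or $\RR^\top$, uses $\OO\big((1+(q+\ell)/p)(J+\Gamma\ln\Gamma)\big)$ probes. With probability at least $1-\delta$, it gives \eqref{eq:cal} with the constants $1/(2\chi)$ and $1$.
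\end{enumerate}
\end{theorem}

With the smallest admissible $J$ and $\Gamma$, the number of probes in part (a) is
\begin{equation}\label{eq:cost}
\OO\Big(\Big(\frac mn+\log\frac{2n\chi}\delta\Big)\big(\log\log\kappa+\chi^4\log(2\chi)\big)\Big).
\end{equation}

\subsection{Rates after Calibration}\label{sec:opt}

In this subsection the expectations are over the samples of the optimization phase, conditionally on the calibration.

\begin{theorem}[Nonconvex problems]\label{thm:nonconvex}
(Proof in Appendix~\ref{app:opt}) Suppose Assumptions~\ref{ass:noise}--\ref{ass:curv} hold. Run Algorithm~1 with the option that matches Assumption~\ref{ass:curv}, with $J\ge1+3\ln\ln(e\kappa)$ and $\Gamma\ge64C_0\chi^4$. Put $\tilde L=4\chi^2$, $\tilde\sigma=2\sqrt\chi\,\sigma$ and
\[
C_T=1+2\Delta+(2\tilde\sigma+\tilde L)\ln\Big(1+T\tilde\sigma^2+T\big((2\tilde L\Delta)^{1/2}+\tilde LT\big)^2\Big).
\]
With probability at least $1-2\delta$ over the calibration, for all $T\ge1$,
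\[
\E\Big[\frac1T\sum_{t=1}^T\|\nabla f(X_t)\|^*_{K,H}\Big]\le\frac{8\chi C_T}{T^{1/2}}+\frac{8\chi^{5/4}(C_T\,\sigma)^{1/2}}{T^{1/4}} .
\]
\end{theorem}

\begin{theorem}[Strongly convex problems]\label{thm:convex}
(Proof in Appendix~\ref{app:opt}) Suppose Assumptions~\ref{ass:noise}, \ref{ass:smooth} and \ref{ass:curv}(G) hold with a known $\chi$, and $f$ is $1$-strongly convex in $\|\cdot\|_{K,H}$. Calibrate with Option G as in Theorem~\ref{thm:cal}(a). With probability at least $1-\delta$, the following hold.
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2.2em,itemsep=0.2ex]
\item If $\sigma=0$, Nesterov's method on $\tilde f$ reaches gap $\eps\Delta$ within $\lceil3\chi^2\ln(2/\eps)\rceil$ gradients. With the calibration of Theorem~\ref{thm:cal}(b), when it applies, $\lceil2\chi\ln(2/\eps)\rceil$ gradients suffice.
\item For any $\sigma$, $2T$ steps of SGD on $\tilde f$, with step sizes depending only on $\chi$ and $T$, give an expected gap of at most $e^{-T/(8\chi^4)}\Delta+144\chi^7\sigma^2/T$.
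\end{enumerate}
\end{theorem}

\begin{remark}
(i) Step S4 is not orthogonalized, but OptMuon can replace it. In the setting of Theorem~\ref{thm:nonconvex}, suppose that $\|\nabla f(X;\xi)\|^*_{K,H}\le\hat G$ always. Then $\tilde f$ satisfies the assumptions of \cite{yuan} with the constants $\tilde L$, $\tilde\sigma$ and $2\sqrt\chi\,\hat G$. Both guarantees of that paper then hold with constants that do not involve $K$ or $H$.

(ii) The Hessian-vector products in Option H can be replaced by central gradient differences of small radius. These converge locally uniformly as the radius tends to $0$. On the success event, the output is a continuous function of finitely many responses. Hence \eqref{eq:cal} persists for all sufficiently small radii, with an arbitrarily small loss in the constants and in the probability. The admissible radius depends on the instance.
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

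In this subsection gradients are exact and $X_1=0$. Call a method \emph{passive} if a row of index greater than $n$ can be nonzero in an iterate only after that row has been nonzero in a gradient. Accelerated gradient descent, Adam and Shampoo are passive. So are Muon and OptMuon with arbitrary scalar step sizes and momentum weights, if $\Orth$ is computed by Newton--Schulz steps. The same holds for the exact polar factor, if the completion of a rank-deficient matrix uses only its nonzero rows and the first $n$ rows.

\begin{proposition}\label{prop:passive}
(Proof in Appendix~\ref{app:passive}) Let $k=\min\{m-n,\lfloor\sqrt\kappa/2\rfloor\}\ge1$. There is a convex quadratic with $\chi=1$, $H=I$ and $\cond(K)\le\kappa$ on which every passive method needs at least $k/2$ gradients to halve the gap.
\end{proposition}

The next bound applies to all methods, including those that probe.

\begin{theorem}\label{thm:lower}
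(Proof in Appendix~\ref{app:lower}) Let $T\ge0$, $m\ge n\ge T+2$ and $\kappa\ge(7m)^{2^{T+5}}$. Consider any randomized algorithm that evaluates $(f,\nabla f)$ at no more than $T$ points and outputs $\hat X$. There are a matrix $H\succ0$ with $\cond(H)\le\kappa$ and a quadratic $f$ with
\[
\|D\|_{I,H}^2\le\la D,\nabla^2f[D]\ra\le2\|D\|_{I,H}^2\qquad\text{for all }D,
\]
such that $\Prob\big(f(\hat X)-\min f\le\frac12(f(0)-\min f)\big)\le1/15$.
\end{theorem}

\begin{corollary}\label{cor:tight}
(Proof in Appendix~\ref{app:lower}) Let $m=n$ and $\ln^2(7n)\le\ln\kappa\le2^n$. Consider the functions that are $1$-strongly convex and $2$-smooth in $\|\cdot\|_{I,H}$, for some unknown $H$ with $\cond(H)\le\kappa$. The worst-case number of gradients needed to halve the gap with probability $2/3$ is $\Theta(\log\log\kappa)$ as $\kappa\to\infty$, with universal constants.
\end{corollary}

\section{Conclusion}\label{sec:conc}

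Under smoothness and strong rank-one convexity, a closed loop can learn a matrix-valued smoothness constant at a cost that is doubly logarithmic in its condition number. The information comes from the positive polar factor of the response to random probes. For one unknown factor, no first-order method improves on this dependence in the range of Corollary~\ref{cor:tight}.

\paragraph{Limitations and Future Work.} Assumption~\ref{ass:curv} has no counterpart in \cite{yuan}, and we give no guarantee without it. Our dependence on $\chi$ is polynomial, whereas known factors would allow $\OO(\sqrt\chi\log(1/\eps))$ gradients. For two unknown factors, we do not know whether the multiplier $m/n+\log n$ is optimal. The analysis assumes exact arithmetic, and its universal constants are large.

\begin{thebibliography}{99}\small
\bibitem{bekas} C. Bekas, E. Kokiopoulou, Y. Saad. An estimator for the diagonal of a matrix. \emph{Appl. Numer. Math.}, 2007.
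\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{bradley} A. Bradley, W. Murray. Matrix-free approximate equilibration. Preprint, 2011.
\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{dauphin} Y. Dauphin, H. de Vries, Y. Bengio. Equilibrated adaptive learning rates for non-convex optimization. NeurIPS, 2015.
\bibitem{davis} D. Davis, D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299.
\bibitem{du} Z. Du, W. Su. The Newton--Muon optimizer. arXiv:2604.01472.
\bibitem{faw} M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai, R. Ward. The power of adaptivity in SGD: self-tuning step sizes with unbounded gradients and affine variance. COLT, 2022.
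\bibitem{franks} C. Franks, R. Oliveira, A. Ramachandran, M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. Preprint, 2021.
\bibitem{gao} W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. COLT, 2025.
\bibitem{gonon} A. Gonon, A.-A. Mu\c{s}at, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948.
\bibitem{gratton} S. Gratton, Ph. L. Toint. A unified convergence theory for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and Muon. arXiv:2604.17423.
\bibitem{shampoo} V. Gupta, T. Koren, Y. Singer. Shampoo: preconditioned stochastic tensor optimization. ICML, 2018.
\bibitem{jambulapati} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS, 2023.
\bibitem{jiang} W. Jiang, Y. Wang, S. Yang, L. Zhang, Z. Li. Adaptive variance reduction across smoothness and noise conditions. arXiv:2610.13799.
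\bibitem{jordan} K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{kamath} G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.
\bibitem{kunstner} F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. NeurIPS, 2023.
\bibitem{li} X.-L. Li. Preconditioned stochastic gradient descent. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 2018.
\bibitem{litvak} A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.}, 2005.
\bibitem{ma} J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
\bibitem{kfac} J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.
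\bibitem{miltersen} P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 1998.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{stich} S. Stich. Unified optimal analysis of the (stochastic) gradient method. Preprint, 2019.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{ward} R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. \emph{J. Mach. Learn. Res.}, 2020.
\bibitem{yuan} G. Yuan. OptMuon: closed-loop orthogonalized momentum methods for stochastic optimization with zero-noise optimality. arXiv:2606.08783.
\end{thebibliography}

\appendix

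\section{Supporting Facts}

We use the following standard facts \cite{blm,vershynin,tropp}.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=0.2ex]
\item If $\psi$ is a $1$-Lipschitz real function of a standard Gaussian vector, then $\operatorname{Var}\psi\le1$ and $\Prob(\psi-\E\psi>t)\le e^{-t^2/2}$ for $t\ge0$.
\item For $\eta\in(0,1]$, the unit sphere of $\R^d$ has an $\eta$-net of size at most $(3/\eta)^d$. It has a $\frac14$-net of size at most $9^d$. Over $\frac14$-nets, $\|W\|_2\le2\max_{x,y}x^\top Wy$. For symmetric $W$, also $\|W\|_2\le2\max_v|v^\top Wv|$.
\item A ball of radius $\rho\sqrt s$ in $\R^s$ has volume at most $(2\pi e)^{s/2}\rho^s$. Its standard Gaussian measure is therefore at most $(\sqrt e\rho)^s$.
\item If $v$ is uniform on the unit sphere of $\R^j$ with $j\ge2$, then $\Prob(|v_1|\le t)\le t\sqrt j$. The total variation distance between $\mathcal N(0,I)$ and $\mathcal N(a,I)$ is at most $|a|/2$.
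\item (Matrix Hoeffding.) Let $A_1,\dots,A_b$ be independent, centered, symmetric $d\times d$ matrices with $\|A_i\|_2\le R$. Then $\Prob(\lambda_{\max}(\sum_iA_i)\ge t)\le d\,e^{-t^2/(8bR^2)}$.
\end{enumerate}

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
\textbf{Part (a).} In Option G, (R1) is clear and (R2) follows from Assumption~\ref{ass:smooth}. For (R3), apply (G) with the increment $rD$ at the points $X_1+rZ$ and $X_1-rZ-rD$, and average the two inequalities.

In Option H, $\RR$ is linear. In the coordinates $K^{1/2}DH^{1/2}$, each sample Hessian is a symmetric $mn\times mn$ matrix of norm at most $\chi$. This gives (R2) with constant $2\chi$. Apply (F5) to the mean Hessian minus the sample Hessians, with $R=2\chi$ and $t=b/2$. The failure probability is at most $mn\,e^{-b/(128\chi^2)}\le\delta$. Outside this event, the average sample Hessian dominates the mean Hessian minus $I/2$. Together with (H) and the factor $2$ in the definition of $\RR$, this gives (R3).

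\textbf{Part (b).} The claim about $\RR^\top$ is immediate. Put $K'=Q^\top KQ$ and $H'=P^\top HP$. Then $\|QDP^\top\|_{K,H}=\|D\|_{K',H'}$, and $D\mapsto QDP^\top$ preserves rank. This gives (R3). The matrices $K^{1/2}Q(K')^{-1/2}$ and $H^{1/2}P(H')^{-1/2}$ have orthonormal columns. Hence $\|Q^\top GP\|^*_{K',H'}\le\|G\|^*_{K,H}$, which gives (R2).

\textbf{Part (c).} The blocks of a rank-one matrix have rank at most one, so the first claim follows by summing over the blocks. For the second, write $\hat K=I_N\otimes K$ and use
\[
\|D\|_{I,H}\le\|D\|_{\hat K,H}\le\sqrt\omega\,\|D\|_{I,H},\qquad \|G\|^*_{I,H}\le\sqrt\omega\,\|G\|^*_{\hat K,H}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:cal}}

The next two proofs use the same decomposition. Fix a unit vector $v\in\R^q$, and write
\begin{equation}\label{eq:split}
Z=Z_\perp+zv^\top,\qquad z:=Zv,\qquad \phi(y):=\RR(Z_\perp+yv^\top)\,v\quad(y\in\R^s).
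\end{equation}
Then $z\sim\mathcal N(0,I_s)$ is independent of $Z_\perp$, and $\RR(Z)v=\phi(z)$.

\subsection{Proof of Lemma~\ref{lem:coarse}}\label{app:coarse}

\begin{proof}
Multiplying $\RR$ and $H$ by the same positive number changes neither the hypothesis nor the conclusion. We may therefore assume $I/k\preceq H\preceq I$. Put $Y=\RR(Z)$ and
\[
a:=\theta\Lambda\ge1,\qquad \tau:=\tfrac1{32}(ak)^{-1/10}.
\]

\paragraph{Bounding $S$ from above.} Let $W=YH^{-1/2}$. By (R1), (R2) and $H\preceq I$, the matrix $W$ is an odd, $\Lambda$-Lipschitz function of $Z$ in the Frobenius norm. For unit vectors $x$ and $y$, the variable $x^\top Wy$ thus has mean zero. By (F1), it exceeds $4a\sqrt s$ with probability at most $e^{-8\theta^2s}$. By (F2), $\|W\|_2\le8a\sqrt s$ outside an event of probability at most
\[
81^se^{-8\theta^2s}\le e^{-3\theta^2s}\le e^{-s}/\theta .
\]
Then $S^2=H^{1/2}W^\top WH^{1/2}/s\preceq64a^2H$. The square root is operator monotone, so
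\begin{equation}\label{eq:upper}
S\preceq8aH^{1/2}\preceq8a\sqrt k\,H,\qquad \|S\|_2\le8a .
\end{equation}

\paragraph{Bounding $|Sv|$ from below for one $v$.} Fix a unit vector $v$, put $h=v^\top Hv$, and condition on $Z_\perp$ in \eqref{eq:split}. By (R3),
\[
\la\phi(y)-\phi(y'),y-y'\ra\ge h|y-y'|^2,\qquad\text{so}\qquad|\phi(y)-\phi(y')|\ge h|y-y'| .
\]
The set $\{y:|\phi(y)|\le2\tau h\sqrt s\}$ therefore has diameter at most $4\tau\sqrt s$. Since $|Sv|=|\phi(z)|/\sqrt s$, (F3) gives
\begin{equation}\label{eq:smallball}
\Prob\big(|Sv|\le2\tau\,v^\top Hv\big)\le(7\tau)^s .
\end{equation}

\paragraph{Passing to all $v$.} We combine \eqref{eq:smallball} with a net, as in bounds for the smallest singular value \cite{litvak}. Take an $\eta$-net of the unit sphere of $\R^q$ with $\eta=\tau/(12ak)$. Since $q\le s/32$, the event in \eqref{eq:smallball} occurs at some point of the net with probability at most
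\[
\Big[7\tau\Big(\frac{36ak}\tau\Big)^{1/32}\Big]^s=\Big[7\cdot36^{1/32}\cdot32^{-31/32}\,(ak)^{-21/320}\Big]^s\le\frac{e^{-s}}\theta .
\]
Here the numerical factor is below $0.28$, and we used $s\ge32$ and $ak\ge\theta$.

Assume that neither bad event occurs. Given a unit vector $v$, choose a net point $v'$ within distance $\eta$. Using \eqref{eq:upper} and $v^\top Hv\ge1/k$,
\[
|Sv|\ge|Sv'|-8a\eta\ge2\tau(v^\top Hv-2\eta)-8a\eta\ge2\tau\,v^\top Hv-\tau/k\ge\tau\,v^\top Hv .
\]
By homogeneity,
\begin{equation}\label{eq:allv}
v^\top Hv\le\tau^{-1}|Sv|\,|v|\qquad\text{for all }v\in\R^q .
\end{equation}

\paragraph{Passing to the semidefinite order.} By \eqref{eq:upper} and \eqref{eq:allv}, the spectrum of $S$ lies in $[\tau/k,8a]$. Split $\R^q$ into $\nu\le1+\log_2(8ak/\tau)$ spectral subspaces of $S$, on each of which the eigenvalues differ by a factor of at most $2$. Let $v=\sum_iv_i$ be the corresponding decomposition. Then $|Sv_i|\,|v_i|\le2v_i^\top Sv_i$. By Cauchy--Schwarz and \eqref{eq:allv},
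\[
v^\top Hv\le\nu\sum_iv_i^\top Hv_i\le\frac{2\nu}\tau\sum_iv_i^\top Sv_i=\frac{2\nu}\tau\,v^\top Sv .
\]
Finally, $2\nu/\tau\le C(ak)^{1/10}\ln(eak)\le C_1(ak)^{1/8}$. Together with \eqref{eq:upper}, this proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fine}}\label{app:fine}

\begin{proof}
Fix a unit vector $v$. In the notation of \eqref{eq:split}, $s\,v^\top\hat Hv=\la z,\phi(z)\ra$.

\paragraph{Bounding the mean.} By independence, $\E\la z,\phi(0)\ra=0$. Conditions (R2) and (R3) with $D=zv^\top$ give
\[
(z^\top Kz)(v^\top Hv)\le\la z,\phi(z)-\phi(0)\ra\le\chi\,(z^\top Kz)(v^\top Hv).
\]
Since $\E\,z^\top Kz=s\bar k$, the first claim follows.

\paragraph{Bounding the deviation.} The vectors $Zv$ and $Yv/(\Lambda\|H\|_2)$ are odd, $1$-Lipschitz functions of $Z$. So are their half-sum and half-difference. Let $\psi_+$ and $\psi_-$ be the norms of these last two vectors. Then
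\[
s\,v^\top\hat Hv=\Lambda\|H\|_2\,(\psi_+^2-\psi_-^2).\]
Applying (F1) to each of the $s$ coordinates gives $\E\psi_\pm^2\le s$.

Let $t^2=8(q+\ell)$, so that $1\le t\le\sqrt s$. By (F1), both inequalities $|\psi_\pm-\E\psi_\pm|\le t$ hold with probability at least $1-4e^{-t^2/2}$. In that case
\[
|\psi_\pm^2-\E\psi_\pm^2|\le t(2\sqrt s+t)+\operatorname{Var}\psi_\pm\le4t\sqrt s,
\]
and hence $|v^\top(\hat H-\E\hat H)v|\le8\Lambda\|H\|_2\,t/\sqrt s$. By (F2),
\[
\|\hat H-\E\hat H\|_2\le16\Lambda\|H\|_2\,t/\sqrt s\le\|H\|_2/8
\]
outside an event of probability at most $4\cdot9^qe^{-4(q+\ell)}\le e^{-\ell}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

\begin{proof}
Replacing $(K,H)$ by $(K/\alpha,\alpha H)$ with $\alpha>0$ changes neither the hypothesis nor the conclusion. So assume $I\preceq K\preceq\omega I$. Put $\Lambda=\omega\chi$ and $\bar k=\tr(K)/p\in[1,\Lambda]$.

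Condition on the past at the start of a round. By Lemma~\ref{lem:regular}(b) and (c), the map from the stacked probes to the stacked responses is $(I_N\otimes K,P^\top HP,\chi)$-regular and $(I,P^\top HP,\Lambda)$-regular. If $S\succ0$, the round replaces $P^\top HP$ by $S^{-1/2}P^\top HPS^{-1/2}$.

\paragraph{Step S1.} Let $k_i$ be the condition number of $P^\top HP$ after $i$ rounds. Apply Lemma~\ref{lem:coarse} in round $i$ with $\theta=2^{J-i}$. The total failure probability is at most $4e^{-s}\le e^{-\ell}$. If no round fails, then
\[
\ln k_i\le\tfrac58\ln k_{i-1}+\tfrac98\ln\Lambda+\tfrac98(J-i)\ln2+\ln(8C_1).
\]
Now $\sum_{i\ge0}(5/8)^i=8/3$ and $\sum_{i\ge0}i(5/8)^i<\infty$. Also $(5/8)^{J-1}\ln\kappa\le1$ by the choice of $J$. Unrolling the recursion therefore gives $k_{J-1}\le C\Lambda^3$. The last round has $\theta=1$, so it ends with
\[
c\Lambda^{-5/2}I\preceq P^\top HP\preceq C\Lambda^{1/2}I .
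\]

\paragraph{Step S2.} Put $H_\circ:=\bar kP^\top HP$. If $C_0$ is large enough, then after the division by $\sqrt\Gamma$ we have $\Gamma^{-3}I\preceq H_\circ\preceq I$.

Consider a round that starts with $x^{-1}I\preceq H_\circ\preceq I$. Then $\|P^\top HP\|_2\le1$. By Lemma~\ref{lem:fine}, with probability at least $1-e^{-\ell}$,
\[
H_\circ\preceq S\preceq\chi H_\circ+\tfrac14I\preceq(\chi+x/4)H_\circ .
\]
The round therefore ends with $(\chi+x/4)^{-1}I\preceq H_\circ\preceq I$. After $\lceil3\ln\Gamma\rceil$ rounds we may take
\[
x=\tfrac43\chi+4^{-3\ln\Gamma}\,\Gamma^3\le2\chi .
\]
The total failure probability is at most $(1+\lceil3\ln\Gamma\rceil)e^{-\ell}\le\Gamma e^{-\ell}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cal}}\label{app:cal}

\begin{proof}
A call of \textsc{Balance} on $\R^{p\times q}$ uses $\OO\big((1+(q+\ell)/p)(J+\Gamma\ln\Gamma)\big)$ probes. Part (b) is thus Lemma~\ref{lem:balance} with $\omega=1$.

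\paragraph{Accuracy in part (a).} We show by induction that Lemma~\ref{lem:balance} applies to every call with $\omega=2\chi$. By Lemma~\ref{lem:regular}(b), each call receives a regular map. Its right factor is a principal submatrix of $H$ or $K$, so it has condition number at most $\kappa$. In the first call, its left factor is a scalar. In every later call, its left factor is the matrix $Q^\top KQ$ or $P^\top HP$ produced by the previous call. If that call succeeded, this matrix has condition number at most $2\chi$. There are $2j_*\le2n$ calls, so all of them succeed with probability at least $1-2n\Gamma e^{-\ell}=1-\delta$.

At the end, $Q$ and $P$ are square. Put $\bar h=\tr(P^\top HP)/n$. The last call places the spectrum of $\bar h\,Q^\top KQ$ in $[1/(2\chi),1]$. Since $\cond(P^\top HP)\le2\chi$, the spectrum of $P^\top HP/\bar h$ lies in $[1/(2\chi),2\chi]$. The eigenvalues of the quadratic form $U\mapsto\|QUP^\top\|^2_{K,H}$ are the products of these two sets of eigenvalues. This proves \eqref{eq:cal}.

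\paragraph{Cost in part (a).} The last call has $q/p=m/n$, and every other call has $q/p\le2$. The sum of $1/p$ over all calls is $\OO(1)$, and $j_*=\OO(\ell)$. Summing the costs of the calls gives the stated bound.
\end{proof}

\section{Proofs for Section~\ref{sec:opt}}\label{app:opt}

Suppose that $Q$ and $P$ are invertible and that $\alpha\|U\|_\fro^2\le\|QUP^\top\|_{K,H}^2\le\alpha'\|U\|_\fro^2$ for all $U$. By duality,
\begin{equation}\label{eq:dual}
\sqrt\alpha\,\|G\|^*_{K,H}\le\|Q^\top GP\|_\fro\le\sqrt{\alpha'}\,\|G\|^*_{K,H}.
\end{equation}
We have $\nabla\tilde f=Q^\top(\nabla f)P$. So, in the Frobenius norm, $\tilde f$ is $\alpha'\chi$-smooth and its stochastic gradients have variance at most $\alpha'\sigma^2$. If $f$ is $1$-strongly convex in $\|\cdot\|_{K,H}$, then $\tilde f$ is $\alpha$-strongly convex.

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
In both options, $\RR$ is $(K,H,2\chi)$-regular with probability at least $1-\delta$. Theorem~\ref{thm:cal}(a), applied with $2\chi$, gives $\alpha=1/(16\chi^2)$ and $\alpha'=4\chi$ with overall probability at least $1-2\delta$. Thus $\tilde f$ is $\tilde L$-smooth, with variance at most $\tilde\sigma^2$. The rest is the AdaGrad-Norm analysis of \cite{ward,faw}, which we include for completeness.

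Treat matrices as vectors, and write $X_t=X_1+QU_tP^\top$. Put
\[
g_t=Q^\top G_tP,\qquad d_t=\nabla\tilde f(U_t),\qquad b_t^2=1+\sum_{i\le t}|g_i|^2,\qquad \hat b_t^2=b_{t-1}^2+|d_t|^2+\tilde\sigma^2 .
\]
Step S4 reads $U_{t+1}=U_t-g_t/b_t$. Let $\E_t$ denote the expectation over $\xi_t$. The triangle inequality gives $|b_t-\hat b_t|^2\le|g_t-d_t|^2+\tilde\sigma^2$. By Cauchy--Schwarz, Young's inequality and $\hat b_t\ge\tilde\sigma$,
\[
\E_t\frac{\la d_t,g_t\ra}{b_t}\ge\frac{|d_t|^2}{\hat b_t}-\frac{\sqrt2\,\tilde\sigma|d_t|}{\hat b_t}\Big(\E_t\frac{|g_t|^2}{b_t^2}\Big)^{1/2}\ge\frac{|d_t|^2}{2\hat b_t}-\tilde\sigma\,\E_t\frac{|g_t|^2}{b_t^2}.
\]
Sum the descent inequality over $t$, and use $\sum_t|g_t|^2/b_t^2\le\ln b_T^2$. This gives
\[
\E\sum_{t\le T}\frac{|d_t|^2}{\hat b_t}\le2\Delta+(2\tilde\sigma+\tilde L)\,\E\ln b_T^2\le C_T .
\]
The last step uses Jensen's inequality and $|d_t|\le(2\tilde L\Delta)^{1/2}+\tilde LT$, which holds because every step has length at most $1$.

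Let $x=\E(\sum_{t\le T}|d_t|^2)^{1/2}$. For $t\le T$ we have
\[
\hat b_t\le1+\tilde\sigma+\Big(\sum_{i\le T}|g_i-d_i|^2\Big)^{1/2}+\Big(\sum_{i\le T}|d_i|^2\Big)^{1/2}.
\]
Cauchy--Schwarz then yields $x^2\le C_T(1+2\tilde\sigma\sqrt T+x)$. Since $C_T\ge1$, it follows that $x\le2C_T+(2C_T\tilde\sigma)^{1/2}T^{1/4}$. By \eqref{eq:dual}, the quantity in the theorem is at most $4\chi x/\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
On the event \eqref{eq:cal}, $\tilde f$ is $L$-smooth and $\mu$-strongly convex with $L=2\chi^2$ and $\mu=1/(4\chi^2)$. Its variance is at most $V=2\chi\sigma^2$. Put $\varrho=L/\mu=8\chi^4$.

\textbf{Part (a).} After $t$ steps, Nesterov's method has gap at most $2\Delta e^{-t/\sqrt\varrho}$ \cite[Section~2.2]{nesterov}. In the setting of Theorem~\ref{thm:cal}(b), we may take $L=\chi$ and $\mu=1/(2\chi)$ instead.

\textbf{Part (b).} We use a two-phase schedule as in \cite{stich}. An SGD step of size $\eta\le1/L$ turns an expected gap $e$ into at most $(1-\mu\eta)e+L\eta^2V/2$. So $T$ steps of size $1/L$ leave an expected gap $e_0\le\exp(-T/\varrho)\Delta+V/(2\mu)$.

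Next take $\eta_t=2/(\mu(t+2\varrho))$ for $t=1,\dots,T$. The expected gaps $e_t$ satisfy
\[
(t+2\varrho)^2e_t\le(t-1+2\varrho)^2e_{t-1}+2\varrho V/\mu .
\]
Sum over $t$ and use $4\varrho^2/(T+2\varrho)^2\le\min\{1,\varrho/(2T)\}$. This gives $e_T\le\exp(-T/\varrho)\Delta+9\varrho V/(4\mu T)$, which is the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Proposition~\ref{prop:passive}}\label{app:passive}

\begin{proof}
Define the tridiagonal matrix $A\in\R^{k\times k}$ by $y^\top Ay=\sum_{i=1}^k(y_i-y_{i+1})^2$, where $y_{k+1}=0$. Then $k^{-2}I\preceq A\preceq4I$. Let
\[
K=I_n\oplus A\oplus I_{m-n-k},\qquad f(X)=\tfrac12\tr(X^\top KX)-X_{n+1,1}.
\]
Then $\cond(K)\le4k^2\le\kappa$. By induction, after $t$ gradients a passive method has only zero rows beyond row $n+t$.

Put $y_i=X_{n+i,1}$ and $d_i=y_i-y_{i+1}$ for $i\le k$. Then $f(X)\ge\sum_{i\le k}(d_i^2/2-d_i)$, with equality if all other entries of $X$ vanish. So $\min f=-k/2$. After $t$ gradients, $d_i=0$ for $i>t$, and hence $f(X)\ge-t/2$. Halving the gap therefore requires $t\ge k/2$.
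\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $n=T+2$. Further columns $X'$ can be appended by adding $\frac12\|X'\|_\fro^2$ to the function below and an identity block to $H_n$. This preserves \eqref{eq:sandwich} and does not help the algorithm. Set
\[
\beta=\frac1{32n},\qquad \gamma=\frac1{48m^3},\qquad \Theta=\frac{3n^2}{\beta^3\gamma}\le(7m)^8,\qquad \lambda_j=\Theta^{2^j-2}.
\]
Then $\lambda_1=1$ and $\sqrt{\lambda_j}=\Theta\lambda_{j-1}$. Also $\lambda_n\le(7m)^{2^{T+5}}\le\kappa$.

\paragraph{The random instance.} We define a quadratic form $F_j$ on $\R^{m\times j}$, and a matrix $H_j$, for $j=1,\dots,n$. Write $\|X\|_j:=\|X\|_{I,H_j}$. Start with $H_1=1$ and $F_1(X)=\|X\|_\fro^2$.

For $j\ge2$, draw a Haar matrix $V_j\in O(j)$ and a Gaussian matrix $N_j\in\R^{m\times mj}$, independently of everything else. Write $XV_j=(u,w)$, where $u\in\R^m$ is the first column, and let $x=\vecop(u,w)$. Define
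\[
\|X\|_j^2=\lambda_j|u|^2+\|w\|_{j-1}^2,\qquad
F_j(X)=\lambda_j|u|^2+\gamma\sqrt{\lambda_j}\,u^\top N_jx+F_{j-1}(w).
\]
The eigenvalues of $H_j$ are $\lambda_1,\dots,\lambda_j$. Both $\sqrt{\lambda_j}|u|$ and $|x|$ are at most $\|X\|_j$, and so is $\|w\|_{j-1}$. By induction,
\begin{equation}\label{eq:zeta}
\big|F_j(X)-\|X\|_j^2\big|\le\zeta_j\|X\|_j^2,\qquad \zeta_j:=\gamma\sum_{i=2}^j\|N_i\|_\fro,\qquad \E\zeta_j\le\tfrac1{48}.
\end{equation}
Let $\mathcal A_j$ be the symmetric matrix of the form $F_j$. By \eqref{eq:zeta}, $\E\|\mathcal A_j\|_2\le2\lambda_j$. The event $\mathcal G=\{\zeta_n\le1/3\}$ has probability at least $15/16$, and on it
\begin{equation}\label{eq:sandwich}
\tfrac23\|X\|_n^2\le F_n(X)\le\tfrac43\|X\|_n^2 .
\end{equation}

Fix $B\in\R^{m\times n}$ with $B^\top B=I$, and let $f(X)=\frac12F_n(X)-\la B,X\ra$. On $\mathcal G$, this function satisfies the curvature bounds of the theorem with $H=\frac23H_n$. One evaluation of $\nabla F_n$ determines both $f$ and $\nabla f$ at the same point.

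\paragraph{Halving the gap requires a soft direction.} Call $X\in\R^{m\times j}$ \emph{soft} if $X\ne0$ and $\|X\|_j^2\le\Theta\|X\|_\fro^2$. On $\mathcal G$ we have $\min f\le-\frac38\tr H_n^{-1}\le-\frac38$. A point that halves the gap thus satisfies
\[
\tfrac13\|X\|_n^2-\sqrt n\,\|X\|_\fro\le f(X)\le-\tfrac3{16}.
\]
Hence $\sqrt n\|X\|_\fro\ge3/16$, and $\|X\|_n^2\le3\sqrt n\|X\|_\fro\le16n\|X\|_\fro^2$. So $X$ is soft.

For $j\ge2$, let $p_j$ be the supremum, over algorithms making $j-2$ queries to $\nabla F_j$, of the probability of outputting a soft matrix. We will show that
\begin{equation}\label{eq:elim}
p_2\le\beta,\qquad p_j\le p_{j-1}+2\beta\quad(3\le j\le n).
\end{equation}
Given \eqref{eq:elim}, we have $p_n\le2n\beta=1/16$. Conditionally on $\mathcal G$, any algorithm with $T=n-2$ queries then halves the gap with probability at most $1/15$. Some instance in $\mathcal G$ has success probability at most this average, which proves the theorem.

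\paragraph{A fixed matrix overlaps the stiffest direction.} Fix $X\ne0$ in $\R^{m\times j}$, and let $y$ be a top right singular vector of $X$. With $v$ the first column of $V_j$, we have $|u|=|Xv|\ge\|X\|_\fro|\la y,v\ra|/\sqrt j$. By (F4),
\begin{equation}\label{eq:overlap}
\Prob\big(\|X\|_\fro>(n/\beta)|u|\big)\le\beta .
\end{equation}
For $j=2$ we have $\lambda_2=\Theta^2$. A soft matrix therefore satisfies $\|X\|_\fro\ge\sqrt\Theta\,|u|$, and $\sqrt\Theta>n/\beta$. This proves $p_2\le\beta$.

\paragraph{Eliminating the first query.} Let $j\ge3$. By averaging, it suffices to consider a deterministic algorithm. We may assume that its first query $X^0$ is nonzero. Write $X^0V_j=(u^0,w^0)$, and note that $u^0\ne0$ almost surely. Define the linear map
\[
\Pi(u,w):=w-\frac{\la u^0,u\ra}{|u^0|^2}\,w^0,
\]
which vanishes at $(u^0,w^0)$. Consider the modified form
\[
\tilde F_j(X):=\lambda_j|u|^2+\gamma\sqrt{\lambda_j}\,u^\top N_jx+F_{j-1}(\Pi(u,w)).
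\]
Regard $w$ and $w^0$ as vectors. Expanding the last term gives $\tilde F_j(X)-F_j(X)=u^\top Mx$, where
\[
M=\frac{u^0}{|u^0|^2}\Big(\frac{F_{j-1}(w^0)}{|u^0|^2}(u^0)^\top,\ -2(\mathcal A_{j-1}w^0)^\top\Big),\qquad
\|M\|_\fro\le3\,\frac{\|X^0\|_\fro^2}{|u^0|^2}\,\|\mathcal A_{j-1}\|_2 .
\]
So $\tilde F_j$ is obtained from $F_j$ by replacing $N_j$ with $N_j+M/(\gamma\sqrt{\lambda_j})$. The matrix $M$ is independent of $N_j$.

Condition on everything except $N_j$, and apply (F4). Then use \eqref{eq:overlap} and $\E\|\mathcal A_{j-1}\|_2\le2\lambda_{j-1}$. The total variation distance between the laws of $(H_j,F_j)$ and $(H_j,\tilde F_j)$ is at most
\[
\beta+\frac{3(n/\beta)^2\cdot2\lambda_{j-1}}{2\gamma\sqrt{\lambda_j}}=\beta+\frac{3n^2}{\beta^2\gamma\Theta}=2\beta .
\]

It remains to bound the success probability on $\tilde F_j$. Given access to $\nabla F_{j-1}$, draw $V_j$ and $N_j$ and simulate the algorithm on $\tilde F_j$. Its first query costs nothing, because $\Pi(u^0,w^0)=0$ and $\nabla F_{j-1}(0)=0$. Each of its other $j-3$ queries costs one query to $\nabla F_{j-1}$. When the algorithm outputs $X$, with $XV_j=(u,w)$, output $w$.

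If $X$ is soft, then
\[
\|w\|_{j-1}^2\le\Theta\|w\|_\fro^2-(\lambda_j-\Theta)|u|^2 .
\]
Since $\lambda_j>\Theta$ and $X\ne0$, this forces $w\ne0$, and $w$ is soft. The success probability on $\tilde F_j$ is therefore at most $p_{j-1}$. This proves \eqref{eq:elim}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the upper bound, apply Theorems~\ref{thm:cal}(b) and \ref{thm:convex}(a) with $\chi=2$, $\delta=1/3$ and $p=q=n$. Here $\Gamma=\OO(1)$ and $\ell/n=\OO(1)$.

For the lower bound, take $T=\lfloor\frac12\log_2\ln\kappa\rfloor-5$, which is nonnegative for large $\kappa$. Then $T+2\le n$. Also $2^{T+5}\ln(7n)\le\sqrt{\ln\kappa}\cdot\sqrt{\ln\kappa}=\ln\kappa$, so Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[R]{ruiz} D. Ruiz. A scaling algorithm to equilibrate both rows and columns norms in matrices. Technical report, Rutherford Appleton Laboratory, 2001.
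\end{thebibliography}

\end{document}
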